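# A Short Proof that SPARQL Evaluation with OPTIONAL Alone Is PSPACE-Complete

Claude

*Autonomous unpublished manuscript*

## Abstract

Schmidt, Meier, and Lausen proved that the SPARQL evaluation problem is PSPACE-complete in combined complexity even if OPTIONAL is the only operator. We reprove this theorem by a direct reduction from quantified boolean formulas. The reduction (a) treats quantifiers and clauses with the same algebraic identity, (b) is verified by one short induction, and (c) uses a fixed mapping and a fixed database of two triples. Unless PTIME = PSPACE, no smaller database would do.

## 1. Introduction

SPARQL is the W3C query language for RDF, a format that stores data as (*subject*, *predicate*, *object*) triples. Since such data is often incomplete, the language offers the operator OPTIONAL, or OPT for short. It extends an answer by further bindings where possible and otherwise keeps the answer as it is.

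The cost of this operator is measured by the EVALUATION problem, which asks whether a given mapping is an answer to a given expression on a given database. Pérez, Arenas, and Gutierrez showed that the problem is PSPACE-complete when OPT is combined with AND and UNION [4], or with AND and FILTER [5]. The central result of Schmidt, Meier, and Lausen [6, Theorem 3] is that OPT suffices on its own. That theorem is our subject. We do not address the other results of [6].

The only proof known to us is the one by these authors, which we describe as it appears in the arXiv version of [6]. It has three layers. First, the quantifier prefix of a formula is encoded as in [4], with two kinds of nesting levels and two families of auxiliary variables. The correctness of this step is imported from [4]. Second, clauses are encoded with AND and OPT, using selector variables and a database that depends on the formula. Third, AND is eliminated by a rewriting lemma, which introduces a fourth family of variables.

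Our proof avoids the second and third layers and shortens the first. We never build the satisfying assignments of the individual clauses, so we have no disjunctions to simulate and no clause results to join. We start from all assignments and mark those that falsify a clause. Quantifiers are written in the uniform shape ¬∃ and handled by the same marking step. The mark is simply a truth value for the next variable of the formula. The enclosing level ignores marked assignments because it binds that variable to a third value.

Several ingredients come from earlier work. The nested chain in which each level repeats the variables quantified so far, and conflicts with the level two steps below, is due to [4]. That OPT acts like AND on nonempty, variable-disjoint operands is used in [6]. Our marking step is a variant of the familiar simulation of negation by OPT and a test for an unbound variable (cf. [1], and [2] for a study of such simulations). Rewriting ∀ as ¬∃¬ is standard and is used, for instance, in the hardness proof for SPARQL 1.1 in [3], where explicit negation is available.

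This paper makes the following contributions.

- We give a self-contained proof of PSPACE-completeness for OPT-only expressions. Its only external ingredient is the PSPACE-hardness of quantified boolean formulas, and it uses just two variables beyond those of the formula.
- We obtain hardness for a fixed mapping and a fixed database of two triples. On databases with at most one triple, OPT-only expressions can be evaluated in polynomial time.

**Structure.** Section 2 fixes notation. Section 3 states the results and presents the reduction, and Section 4 concludes. Complete proofs are given in Appendix A.

## 2. Preliminaries

**RDF.** We work in the setting of [4, 6]. RDF terms are IRIs, blank nodes, and literals. A triple consists of a subject (an IRI or blank node), a predicate (an IRI), and an object (any term). A *database* is a finite set of triples.

**SPARQL Syntax.** A *triple pattern* is a triple in which any component may be replaced by a variable. We omit the customary question mark in front of variables. *Expressions* are built from triple patterns with the binary operators AND, UNION, and OPT and the construct $Q \text{ FILTER } R$. Here $R$ is a boolean combination of the tests $\mathit{bnd}(x)$, $x=c$, and $x=y$. A *query* has the form $\text{SELECT}_S(Q)$ for an expression $Q$ and a finite set $S$ of variables.

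**SPARQL Semantics.** A *mapping* is a partial function from variables to terms. Mappings $\mu$ and $\nu$ are *compatible*, written $\mu\sim\nu$, if they agree wherever both are defined. For sets of mappings, put

$$
\begin{aligned}
\Omega \bowtie \Omega' &:= \{\mu\cup\nu \mid \mu\in\Omega,\ \nu\in\Omega',\ \mu\sim\nu\},\\
\Omega \setminus \Omega' &:= \{\mu\in\Omega \mid \text{there is no } \nu\in\Omega' \text{ with } \mu\sim\nu\}.
\end{aligned}
$$

The symbol $\setminus$ always denotes this operation. The set $[\![Q]\!]_D$ of *answers* to $Q$ on database $D$ is defined recursively. The answers to a triple pattern $t$ are the mappings $\mu$ that are defined on exactly the variables of $t$ and satisfy $\mu(t)\in D$. Further,

$$
[\![Q_1 \text{ OPT } Q_2]\!]_D := \big([\![Q_1]\!]_D \bowtie [\![Q_2]\!]_D\big)\ \cup\ \big([\![Q_1]\!]_D\setminus[\![Q_2]\!]_D\big).
$$

In particular, every answer to $Q_1 \text{ OPT } Q_2$ extends an answer to $Q_1$.

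The remaining operators matter only for the upper bound. AND is evaluated by $\bowtie$ and UNION by $\cup$. FILTER keeps the answers that satisfy $R$, where $\mathit{bnd}(x)$ says that $x$ is bound and an equality fails on unbound variables. $\text{SELECT}_S$ restricts each answer to $S$.

## 3. Complexity of Operator OPT

Let $\mathcal O$ be the class of expressions whose only operator is OPT. We consider the following problem.

> EVALUATION: on input of a mapping $\mu$, a database $D$, and an expression or query $Q$, decide whether $\mu\in[\![Q]\!]_D$.

Fix three distinct IRIs $0$, $1$, $\#$ and distinct variables $x_1,x_2,\dots$, and put

$$
D_0:=\{(0,\#,0),\ (1,\#,1)\},\qquad \mu_0:=\{x_2\mapsto\#\}.
$$

The first sentence of the next theorem is Theorem 3 of [6]. The second is a by-product of our proof.

**Theorem 1.** EVALUATION is PSPACE-complete for $\mathcal O$. It remains so if the database is fixed to $D_0$ and the mapping to $\mu_0$. □

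The upper bound holds for all operators, so we also recover Corollary 1 of [6] and its extension to queries.

**Corollary 1.** For every subset of {AND, FILTER, OPT, UNION} that contains OPT, EVALUATION is PSPACE-complete for the expressions over these operators, with or without a top-level SELECT. □

We now present the reduction, writing $[\![Q]\!]$ for $[\![Q]\!]_{D_0}$.

**Blocks.** For a variable $x$ we name four triple patterns. The last column is read off from $D_0$.

| Name | Triple pattern | Values of $x$ in its answers |
|---|---|---|
| $\langle x{:}*\rangle$ | $(x,\#,x)$ | $0,\ 1$ |
| $\langle x{:}0\rangle$ | $(x,\#,0)$ | $0$ |
| $\langle x{:}1\rangle$ | $(x,\#,1)$ | $1$ |
| $\langle x{:}\#\rangle$ | $(0,x,0)$ | $\#$ |

For distinct variables $y_1,\dots,y_r$ with $r\ge1$ and symbols $c_1,\dots,c_r\in\{*,0,1,\#\}$, the *block* $\langle y_1{:}c_1,\dots,y_r{:}c_r\rangle$ is the expression

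$$
(\cdots(\langle y_1{:}c_1\rangle \text{ OPT } \langle y_2{:}c_2\rangle)\cdots)\text{ OPT }\langle y_r{:}c_r\rangle .
$$

**Lemma 1.** The answers to this block are exactly the mappings with domain $\{y_1,\dots,y_r\}$ that give each $y_s$ a value listed for $c_s$ in the table. □

**Marking.** We say that a mapping *sets* $x_k$ if it binds $x_k$ to $0$ or $1$. Binding $x_k$ to $\#$ does not count. Let

$$
\sigma_k\,\Omega:=\{\mu\in\Omega\mid \mu \text{ does not set } x_k\}.
$$

This selection is used only in the analysis and does not occur in the expressions we build. It turns OPT into a difference.

**Lemma 2.** If every answer to $Q_2$ sets $x_k$, then

$$
\sigma_k[\![Q_1 \text{ OPT } Q_2]\!]=\big(\sigma_k[\![Q_1]\!]\big)\setminus[\![Q_2]\!]. \qquad\square
$$

**The Reduction.** Consider a quantified boolean formula

$$
\varphi=\forall x_1\exists x_2\cdots\forall x_{n-1}\exists x_n\,(C_1\wedge\dots\wedge C_m), \tag{1}
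$$

where $n\ge 2$ is even and each $C_j$ is a clause over $x_1,\dots,x_n$ in which no variable occurs twice. Define

$$
\varphi_n:=C_1\wedge\dots\wedge C_m,\qquad \varphi_i:=\neg\exists x_{i+1}\,\varphi_{i+1}\quad(0\le i<n).
$$

The free variables of $\varphi_i$ are among $x_1,\dots,x_i$. Since $\neg\exists x\,\neg\exists y$ means $\forall x\,\exists y$, the formula $\varphi_0$ is equivalent to $\varphi$.

For $0\le i\le n$, let

$$
A_i:=\langle x_1{:}*,\ \dots,\ x_i{:}*,\ x_{i+2}{:}\#\rangle .
$$

This block lists all truth assignments to $x_1,\dots,x_i$, leaves $x_{i+1}$ unbound, and binds $x_{i+2}$ to $\#$.

For each clause $C_j$, let $F_j$ be the block with an entry $x_k{:}0$ for each literal $x_k$ of $C_j$, an entry $x_k{:}1$ for each literal $\neg x_k$ of $C_j$, and the entry $x_{n+1}{:}0$. Its only answer falsifies $C_j$ and sets $x_{n+1}$.

Finally, put

$$
\begin{aligned}
P_n&:=(\cdots(A_n \text{ OPT } F_1)\cdots)\text{ OPT } F_m,\\
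P_i&:=A_i \text{ OPT } P_{i+1}\qquad(0\le i<n).
\end{aligned}
$$

All of these expressions belong to $\mathcal O$. For $\mu\in[\![A_i]\!]$, we write $\mu\models\varphi_i$ if the truth values $\mu(x_1),\dots,\mu(x_i)$ satisfy $\varphi_i$.

**Lemma 3.** For $0\le i\le n$,

$$
\sigma_{i+1}[\![P_i]\!]=\{\mu\in[\![A_i]\!]\mid\mu\models\varphi_i\}. \qquad\square
$$

For $i=0$ the lemma says that $\mu_0$ is an answer to $P_0$ exactly if $\varphi$ is true.

**Example 1.** Let $\varphi=\forall x_1\exists x_2\,((x_1\vee\neg x_2)\wedge(\neg x_1\vee x_2))$, which is true. Let $\varphi'$ be the false formula obtained by adding the clause $x_2$. We write a mapping as the word of its values on $x_1,\dots,x_4$, with a dash for an unbound variable. Thus $\mu_0$ is `-#--`.

| $i$ | $[\![A_i]\!]$ | $[\![P_i]\!]$ for $\varphi$ | $[\![P_i]\!]$ for $\varphi'$ |
|---|---|---|---|
| 2 | `00-#` `01-#` `10-#` `11-#` | `00-#` `010#` `100#` `11-#` | `000#` `010#` `100#` `11-#` |
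| 1 | `0-#-` `1-#-` | `00##` `11##` | `0-#-` `11##` |
| 0 | `-#--` | `-#--` | `0##-` |

At level 2, the falsifying assignments receive the mark $x_3\mapsto0$, which makes them incompatible with all answers to $A_1$. For $\varphi'$, the choice $x_1=0$ therefore finds no partner at level 1. It keeps $x_2$ unbound and joins with $\mu_0$ at level 0, so $\mu_0$ itself is not an answer. □

**Remark 1.** The reduction uses $D_0$ only through the table of four patterns. Variables in predicate position and repeated variables within a pattern can therefore be avoided. With two more IRIs $a$ and $*$, take $\langle x{:}c\rangle:=(a,c,x)$ over the fixed database

$$
\{(a,*,0),\ (a,*,1),\ (a,0,0),\ (a,1,1),\ (a,\#,\#)\}. \qquad\square
$$

Our last observation shows that the size of $D_0$ is optimal unless PTIME = PSPACE.

**Proposition 1.** On databases with at most one triple, EVALUATION for $\mathcal O$ is in PTIME. □

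## 4. Conclusion

The hardness of OPT-only expressions comes down to two facts. An OPT marks exactly those answers for which its right operand finds a match, provided that operand always sets a new variable. An enclosing OPT can then disregard the marked answers by binding this variable to a conflicting value. Together these facts yield the connective ¬∃, which expresses both the clauses and the quantifiers of a boolean formula over a database of two triples.

## Appendix A. Proofs of the Complexity Results

### A.1 Quantified Boolean Formulas

We use one published result [7, 8]: deciding the truth of a closed prenex quantified boolean formula whose quantifier-free part is in conjunctive normal form is PSPACE-complete under polynomial-time many-one reductions.

Any such formula can be brought into form (1) in polynomial time. Insert quantifiers over unused variables to obtain the alternating prefix, and rename the variables. Then delete repeated literals and drop every clause that contains a variable together with its negation.

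### A.2 Correctness of the Reduction

#### Proof of Lemma 1

We use induction on $r$. For $r=1$ the claim is the table. Each further triple pattern has at least one answer, and its variable does not occur to its left. So all pairs of answers to the two operands are compatible, the difference part of OPT is empty, and the join part consists of all combinations. □

#### Proof of Lemma 2

Every mapping in $[\![Q_1]\!]\bowtie[\![Q_2]\!]$ extends an answer to $Q_2$, so it sets $x_k$ and is discarded by $\sigma_k$. Hence both sides consist of the answers to $Q_1$ that do not set $x_k$ and are compatible with no answer to $Q_2$. □

#### Proof of Lemma 3

Since $x_{i+1}$ does not occur in $A_i$, we have $\sigma_{i+1}[\![A_i]\!]=[\![A_i]\!]$. We use downward induction on $i$.

*Case $i=n$.* The answer to each $F_j$ sets $x_{n+1}$. Applying Lemma 2 once per clause gives

$$
\sigma_{n+1}[\![P_n]\!]=(\cdots([\![A_n]\!]\setminus[\![F_1]\!])\cdots)\setminus[\![F_m]\!].
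$$

The blocks $A_n$ and $F_j$ share exactly the variables of $C_j$. So $\mu\in[\![A_n]\!]$ is compatible with the answer to $F_j$ if and only if $\mu$ falsifies $C_j$. The mappings that remain are those satisfying $\varphi_n$.

*Case $i<n$.* We have

$$
\begin{aligned}
\sigma_{i+1}[\![P_i]\!]
&=[\![A_i]\!]\setminus[\![P_{i+1}]\!]\\
&=[\![A_i]\!]\setminus\sigma_{i+2}[\![P_{i+1}]\!]\\
&=[\![A_i]\!]\setminus\{\nu\in[\![A_{i+1}]\!]\mid\nu\models\varphi_{i+1}\}.
\end{aligned}
$$

The first equality is Lemma 2. It applies because every answer to $P_{i+1}$ extends an answer to $A_{i+1}$ and so sets $x_{i+1}$. The second holds because all answers to $A_i$ bind $x_{i+2}$ to $\#$, so none of them is compatible with a mapping that sets $x_{i+2}$. The third is the induction hypothesis.

The blocks $A_i$ and $A_{i+1}$ share exactly the variables $x_1,\dots,x_i$. By Lemma 1, a mapping $\mu\in[\![A_i]\!]$ is thus compatible with exactly two answers to $A_{i+1}$. They agree with $\mu$ on $x_1,\dots,x_i$ and give $x_{i+1}$ the values $0$ and $1$, respectively. So $\mu$ remains if and only if neither value of $x_{i+1}$ makes $\varphi_{i+1}$ true, that is, if and only if $\mu\models\varphi_i$. □

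### A.3 Proofs of the Remaining Results

#### Proof of Theorem 1 and Corollary 1

*Hardness.* We have $[\![A_0]\!]=\{\mu_0\}$, and $\mu_0$ does not set $x_1$. By Lemma 3,

$$
\mu_0\in[\![P_0]\!]\iff\mu_0\in\sigma_1[\![P_0]\!]\iff\varphi_0\text{ is true}\iff\varphi\text{ is true}.
$$

The expression $P_0\in\mathcal O$ consists of $n+1+m$ blocks with at most $n+1$ triple patterns each, and it can be written down in polynomial time. By Appendix A.1, this proves PSPACE-hardness for $\mathcal O$ with $D_0$ and $\mu_0$ fixed, and hence for every larger class of expressions. For queries, apply SELECT with all variables of $P_0$, which changes no answer.

*Membership.* We spell out the standard recursive algorithm; the bound itself is known from [4]. Given $Q$ and $D$, let $M$ be the set of partial functions from the variables of $Q$ to the terms of $D$. All answers to all subexpressions lie in $M$. The members of $M$ have polynomial size and can be enumerated in polynomial space.

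Reject if the input mapping is not in $M$. Otherwise, decide whether $\mu\in M$ is an answer to a subexpression as follows.

- For a triple pattern, check the definition directly.
- For $Q_1\text{ AND }Q_2$, run through all compatible pairs $\mu_1,\mu_2\in M$ with $\mu_1\cup\mu_2=\mu$. Accept if recursive calls confirm $\mu_1\in[\![Q_1]\!]_D$ and $\mu_2\in[\![Q_2]\!]_D$ for some pair.
- For $Q_1\text{ OPT }Q_2$, accept if the test for AND succeeds. Otherwise, accept exactly if $\mu\in[\![Q_1]\!]_D$ and no $\nu\in M$ with $\nu\sim\mu$ lies in $[\![Q_2]\!]_D$.
- For UNION, test $\mu$ against both operands. For FILTER, test $\mu$ against the operand and evaluate the condition.
- For $\text{SELECT}_S$, test every $\nu\in M$ whose restriction to $S$ is $\mu$ against the operand.

The recursion depth is at most the size of $Q$, and each call stores a constant number of members of $M$. So the algorithm runs in polynomial space. □

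#### Proof of Proposition 1

On such a database, each triple pattern has at most one answer. Suppose that $Q_1$ and $Q_2$ have at most one answer each. If $Q_1$ has none, then $Q_1\text{ OPT }Q_2$ has none. Otherwise, the answer to $Q_1$ is either merged with a compatible answer to $Q_2$ or kept unchanged. By induction, every subexpression has at most one answer, so bottom-up evaluation takes polynomial time. □
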